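# Beyond trivial solutions: polynomial-time top ranking with Gaussian instances and a head of constant mass

Claude

*Autonomous unpublished manuscript*

**Abstract** Bipartite top ranking seeks a scorer that places many positives above all negatives, as measured by the fraction of positives at the top (PTop). Convex surrogates for this measure can be minimised by a constant scorer even when a good linear scorer exists. We show that, for Gaussian instances in $\mathbb R^d$, a near-optimal linear scorer can still be found efficiently, with no model for the labels. Suppose each class has probability at least $\alpha$, and $\epsilon$ is below a constant depending on $\alpha$. We find a halfspace with false positive rate at most $\epsilon$. Its true positive rate is at most $\epsilon$ below that of any halfspace containing at least an $\alpha$ fraction of the positives and at most an $\epsilon^9$ fraction of the negatives. The running time is $d^{O(\log(1/\alpha))}\epsilon^{-O(1)}$, with an absolute exponent on $\epsilon$. The best previous bound we know of is quasi-polynomial in $1/\epsilon$, and hence in the length of the ranked list, even for constant $\alpha$.

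**Keywords** Bipartite ranking, positives at the top, reliable learning, halfspaces

## 1 Top ranking when surrogates are trivial

In bipartite top ranking, one learns a scorer from instances with binary labels and is judged only on the head of the resulting list. A standard measure is the PTop, the fraction of positives that outscore every negative (Agarwal, 2011). As the PTop is not concave, one usually optimises a convex surrogate, such as the infinite push or TopPush (Rudin, 2009; Agarwal, 2011; Li et al, 2014).

Menon (2019) showed that label noise can make a constant scorer optimal for these surrogates, and proposed a convex rectification. Adam et al (2020) found the same degeneracy in several related methods. For linear scorers, convexity is itself an obstacle: if the class means coincide, the usual convex risks all have a constant minimiser, whatever the quality of the best scorer (Example 1). This leaves a basic question. *When the surrogates are trivial, can the PTop still be optimised efficiently?*

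The closest answer comes from reliable learning (Kalai et al, 2012; Kanade and Thaler, 2014), where one competes with the best classifier that makes no false positives. For halfspaces and Gaussian instances, Diakonikolas et al (2024) reach accuracy $\epsilon\le\alpha$ in time
$$
d^{O(\log(1/\alpha))}\cdot\min\Big\{2^{\log(1/\epsilon)^{O(\log(1/\alpha))}},\ 2^{\mathrm{poly}(1/\epsilon)}\Big\}, \tag{1}
$$
where $\alpha$ is the mass of the smaller side of the optimal halfspace. They also prove a $d^{\Omega(\log(1/\alpha))}$ lower bound for statistical query algorithms.

For top ranking, the second factor in Equation 1 is critical. To keep $N$ negatives out of the head, the false positive rate must be below $1/N$. The bound is therefore superpolynomial in the length of the list, even for constant $\alpha$.

In this paper, we replace that factor by a fixed polynomial, provided neither class is vanishingly rare. Our contributions **C1** and **C2** are as follows.

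**C1**: for Gaussian instances with arbitrary labels, and with both classes and the head of at least constant mass, we give a top ranking algorithm that is polynomial in the dimension, the accuracy and the list length (Theorem 1, Corollary 1). The comparator may have a small positive false positive rate.

**C2**: we prove two structural results that make this possible when the negatives have bounded density relative to a Gaussian. Only polynomially many separated candidate scorers can be nearly successful without succeeding (Lemma 3). Further, the error of a sufficiently good candidate can be halved using polynomially many guesses, found by randomly reweighting its top negatives (Proposition 2).

## 2 Background and notation

Table 1 collects the main symbols. All proofs are in Appendix A.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $P,Q$ | Class-conditionals | $H(u,t)$ | Halfspace $\{x:\langle u,x\rangle>t\}$ |
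| $M,\pi,\eta$ | Marginal, prior, class-probability | $Q_n$ | Empirical law of the negatives |
| $\gamma$ | Standard Gaussian on $\mathbb R^d$ | $L$ | $\log(1/\epsilon)$ |
| $\alpha,\epsilon$ | Mass bound, accuracy | $T$ | $2+\sqrt{2\log(2/\alpha)}$ |

**Table 1** Main symbols.

**Distributions.** A distribution $D$ on $\mathbb R^d\times\{\pm1\}$ has positive and negative class-conditionals $P,Q$, prior $\pi$, marginal $M=\pi P+(1-\pi)Q$, and class-probability $\eta$. For $\alpha\in(0,1/2]$, we call $D$ *$\alpha$-Gaussian* if either

- (a) $M=\gamma$ and $\alpha\le\pi\le1-\alpha$; or
- (b) $P=\gamma$ and $Q\le\gamma/\alpha$ as measures.

In case (a), $\eta$ is otherwise arbitrary. In both cases $Q\le\gamma/\alpha$.

**Positives at the top.** For independent $\mathsf X\sim P$ and $\mathsf X'_1,\dots,\mathsf X'_N\sim Q$, let
$$
\mathrm{PTop}_N(w)\doteq\mathbb P\Big(\langle w,\mathsf X\rangle>\max_{j\le N}\langle w,\mathsf X'_j\rangle\Big).
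$$
This is the expected PTop on a test list with $N$ negatives. Ties count against the scorer, so $w=0$ earns nothing. As $N\to\infty$, the quantity decreases to the distributional measure $\mathrm{PTop}_\infty(w)$. In $H(u,t)$, the normal $u$ is always a unit vector.

**Gaussian analysis.** Write $\|f\|_p$ for the $L^p(\gamma)$ norm, and $\|\cdot\|$ for the Euclidean norm of a vector or tensor. For $p\ge2$, a polynomial $F$ of degree at most $j$ satisfies (Janson, 1997)
$$
\|F\|_p\le p^{j/2}\|F\|_2. \tag{2}
$$
A locally Lipschitz $f$ of polynomial growth satisfies (Pisier, 1986)
$$
\|f-\mathbb E_\gamma f\|_p\le C\sqrt p\,\big\|\,\|\nabla f\|\,\big\|_p. \tag{3}
$$
Applying Equation 3 twice, an orthogonal projection $\Pi$ of rank $r$ satisfies
$$
\big\|\,\|\Pi x\|^2-r\big\|_p\le C(\sqrt{rp}+p). \tag{4}
$$

The symmetric Hermite tensors are defined by $e^{\langle y,x\rangle-\|y\|^2/2}=\sum_j\langle \mathrm{He}_j(x),y^{\otimes j}\rangle/j!$. For symmetric $A$, we have $\|\langle A,\mathrm{He}_j\rangle\|_2^2=j!\,\|A\|^2$. For a probability measure $\nu$, put $W_j(\nu)\doteq\mathbb E_\nu \mathrm{He}_j(x)$.

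**Conventions.** We write $C$ for absolute constants and $c_\alpha$ for constants depending only on $\alpha$. We assume throughout that $\epsilon\le\epsilon_0(\alpha)$, a sufficiently small constant. Terms $o(1)$ vanish as $\epsilon\to0$ with $\alpha$ fixed, uniformly in $d$ and $D$. We count real arithmetic operations, and treat Gaussian sampling, linear and convex quadratic programming, and eigendecomposition as polynomial-time primitives.

## 3 The tractability of PTop maximisation

Our first contribution is an efficient algorithm for a regime that includes distributions on which the surrogates carry no information.

### 3.1 A guarantee for the head of the list

**Example 1** Let $M=\gamma$. For an unknown unit vector $v$, let $\eta(x)=1$ if $|\langle v,x\rangle|>1$ and $\eta(x)=1/10$ otherwise. Then $\mathrm{PTop}_\infty(\pm v)>0.4$. However, both class means are zero. By Jensen's inequality, replacing the scorer $\langle w,x\rangle+b$ by the constant $b$ does not increase any convex PTop, AUC or classification risk. This includes the rectified risk of Menon (2019) with a convex loss.

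The following result covers this example.

**Theorem 1** *There is an absolute constant $C$ and, for each $\alpha\in(0,1/2]$, a constant $\epsilon_0(\alpha)>0$ with the following property. Given $\alpha$ and $\epsilon\le\epsilon_0(\alpha)$, a randomised algorithm uses at most $(d^{\log(1/\alpha)}/\epsilon)^C$ time and negative instances, and returns a halfspace $\hat H$. For any $\alpha$-Gaussian $D$, with probability at least $1-\epsilon$, we have $Q(\hat H)\le\epsilon$ and*
$$
P(\hat H)\ge P(H)-\epsilon\quad\text{for every halfspace }H\text{ with }P(H)\ge\alpha,\ Q(H)\le\epsilon^9 .
$$

Since the dependence on $\epsilon$ is polynomial, we can afford a false positive rate below $1/N$.

**Corollary 1** *Pick any $\alpha$-Gaussian $D$, $N\ge1$ and $\epsilon\le\epsilon_0(\alpha)$, and let $N'=\lceil((N+1)/\epsilon)^{10}\rceil$. In time $(d^{\log(1/\alpha)}N/\epsilon)^C$ one can find $\hat w$ such that, with probability at least $1-\epsilon$,*
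$$
\mathrm{PTop}_N(\hat w)\ge \mathrm{PTop}_{N'}(w)-2\epsilon\ge\mathrm{PTop}_\infty(w)-2\epsilon
$$
*for every $w$ with $\mathrm{PTop}_{N'}(w)\ge2\alpha$.*

The first comparison can remain informative when every instance carries a tiny amount of noise, in which case $\mathrm{PTop}_\infty$ is identically zero.

### 3.2 Relating the PTop to empty halfspaces

Under either Gaussian assumption, a halfspace with almost no negatives has a true positive rate essentially determined by its Gaussian mass. It thus suffices to solve a problem about the negatives alone.

**Proposition 1** *Let $Q\le\gamma/\alpha$ be a probability measure, and $\epsilon\le\epsilon_0(\alpha)$. Using $(d^{\log(1/\alpha)}/\epsilon)^C$ time and draws from $Q$, the algorithm of §5 returns a halfspace $\hat H$. With probability at least $1-\epsilon$, we have $Q(\hat H)\le2\epsilon$ and*
$$
\gamma(\hat H)\ge\gamma(H)-2\epsilon\quad\text{for every halfspace }H\text{ with }\gamma(H)\ge\alpha,\ Q(H)\le\epsilon^8 .
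$$

### 3.3 Discussion of results

First, Theorem 1 has the same form of dependence on $d$ as Equation 1, and replaces its second factor by a polynomial. The price is a lower bound on the probability of the negative class, which Diakonikolas et al (2024) do not need. In top ranking, negatives are usually the majority.

Second, the guarantee is specific to the head of the list. With Gaussian instances and arbitrary labels, minimising misclassification error to within $\epsilon$ has statistical query complexity $d^{\Omega(1/\epsilon^2)}$ (Diakonikolas et al, 2021b). Algorithms that avoid this cost restrict the noise or weaken the guarantee; see Mazumdar et al (2026) for recent work on biased halfspaces.

Third, the problem is not convex. Writing an empty halfspace that misses the origin as $\{x:\langle z,x\rangle>1\}$, one must *maximise* $\|z\|$ subject to one linear constraint per negative. Over general polytopes, this is NP-hard (Bodlaender et al, 1990). Our proof uses both the density bound on $Q$ and the freedom to admit an $\epsilon$ fraction of negatives.

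Fourth, the exponent $C$ is large and $\epsilon_0(\alpha)$ is extremely small. We do not claim that the algorithm is practical.

## 4 TopPush with a moving reference point

Our second contribution is a way to search for the optimal normal at successively finer scales. Two costs must be controlled: the number of guesses at one scale, and the accumulation of guesses across scales.

For the analysis, suppose Proposition 1 has at least one comparator. Let $H^*=H(v,t^*)$ be one of largest Gaussian mass, which exists by compactness. Both sides of $H^*$ have Gaussian mass at least $\alpha/2$, so $|t^*|\le T-2$.

The algorithm tries every threshold $t\in[-T,T]$ that is an odd multiple of $\epsilon/2$. We call $t$ *correct* if $t^*+\epsilon\le t\le t^*+2\epsilon$; at least one is. For the current $t$, a unit vector $u$ is *accepted* if
$$
Q_n(H(u,t+\epsilon))\le\epsilon .
$$

### 4.1 Reweightings of the negatives

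For $\theta\in(0,1]$, let $\mathcal N_\theta$ be the set of probability measures $\nu\le Q_n/\theta$, and put
$$
h_\theta(z)\doteq\max_{\nu\in\mathcal N_\theta}\mathbb E_\nu\langle z,x\rangle .
$$
This is the mean of the top $\theta$ fraction of negative scores, as used in TopPushK (Adam et al, 2020).

Let $k_0\doteq\lceil256T^2\rceil=O(\log(1/\alpha))$. We call the sample *regular* if:

- **(R1)** $|Q_n(A)-Q(A)|\le\epsilon^8$ for every intersection $A$ of at most $\epsilon^{-3}$ open or closed halfspaces;
- **(R2)** $\mathbb E_\nu|F|\le5\|F\|_{5L}$ for every $\nu\in\mathcal N_{\epsilon^4}$ and every polynomial $F$ of degree at most $4k_0+2$.

**Lemma 1** *A sample of size $n=\lceil(d^{\log(1/\alpha)}/\epsilon)^C\rceil$ is regular with probability at least $1-\epsilon/2$. On a regular sample, $Q_n(H^*)\le2\epsilon^8$, and $h_\theta(v)\le t$ for every correct $t$ and $\theta\ge\epsilon^4$.*

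The remaining results of this section assume a regular sample.

### 4.2 The push and its dual

For a unit *reference* vector $w$, the routine $\mathrm{Push}(w,\theta)$ solves the linear program
$$
\tau\doteq\min\{h_\theta(z):\langle z,w\rangle=1\}. \tag{5}
$$
Here $w$ plays the role that the positives play in TopPush, and the constraint excludes the trivial solution.

The routine returns $\tau$, the direction $u=z/\|z\|$ of a minimiser, and a dual solution. By duality, the latter is a measure $\nu\in\mathcal N_\theta$ that attains $h_\theta(z)$ and has mean $\tau w$. If the program is unbounded, we instead return the direction of any feasible $z$ with $h_\theta(z)\le0$.

For $t>0$ and $\delta\in(0,1]$, write $t_\delta\doteq t/(1-\delta^2/2)\le t(1+\delta^2)$.

**Lemma 2** *Let $t>0$ and $\epsilon^4\le\theta\le\epsilon$. Suppose the direction $u$ from $\mathrm{Push}(w,\theta)$ is not accepted. Then the program is bounded, and:*

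- *(a) $\tau>t+\epsilon$, and $\nu$ is supported on $H(u,t)$;*
- *(b) if $\tau\le t_\delta$, then $\|u-w\|\le\delta$ and $Q_n(H(u,t_\delta))\le\theta$;*
- *(c) if $t$ is correct and $\|w-v\|\le\delta$, then $\tau\le t_\delta$.*

Thus, an error of $\delta$ in the reference costs only $O(t\delta^2)$ in the threshold.

### 4.3 Few candidates can nearly succeed

This quadratic gain gives a bound on the number of candidates that is the same at every scale.

**Lemma 3** *Let $0<t\le T$ and $\delta\in(0,1]$. Let $S$ be a set of unit vectors at pairwise distance at least $\delta$. Suppose each $u\in S$ has $Q_n(H(u,t))>\epsilon$ and $Q_n(H(u,t_\delta))\le\epsilon^4$. Then $|S|\le\epsilon^{-3}$.*

The proof translates sets so as to make them disjoint, a classical device in Gaussian packing arguments (see, e.g., Kuelbs and Li, 1993). By merging nearby candidates after each round, we prevent the guesses of different rounds from multiplying.

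### 4.4 Subspaces from moments

We next use low-order Hermite moments to reduce the dimension, as do Diakonikolas et al (2021a, 2024). Call $E$ a *$(k,\zeta)$-subspace* for $\nu$ if
$$
\|W_j(\nu)(e,\cdot)\|\le\zeta\quad\text{for all unit }e\perp E\text{ and }1\le j\le2k+1 .
$$
One such subspace, $E_{k,\zeta}(\nu)$, is obtained by viewing each $W_j(\nu)$ as a $d\times d^{j-1}$ matrix, and taking the span of all left singular vectors with singular value above $\zeta$.

For $k\ge1$, define the non-negative univariate polynomial
$$
p_k\doteq\tfrac12\Big(\mathrm{He}_k/\sqrt{k!}+\mathrm{He}_{k-1}/\sqrt{(k-1)!}\Big)^2 .
$$

**Lemma 4** *Let $E$ be a $(k,\zeta)$-subspace for $\nu$. Let $\|a\|\le1$ and $a-\Pi_Ea=\rho e$, with $\rho>0$ and $\|e\|=1$. Put $G=\langle e,x\rangle$. For a constant $C_k$ depending only on $k$, we have $|\mathbb E_\nu p_k(G)-1|\le C_k\zeta$ and, for all $t\in\mathbb R$,*
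$$
\rho\sqrt k\le\mathbb E_\nu[t-\langle a,x\rangle]-\mathbb E_\nu\big[(t-\langle a,x\rangle)\,p_k(G)\big]+C_k(1+|t|)\zeta .
$$

If $\nu$ is supported on $\{\langle a,x\rangle\le t\}$, the second expectation is non-negative. So, when the mean of $\nu$ is near a supporting hyperplane, the normal is near $E$.

**Lemma 5** *Let $\nu\in\mathcal N_\epsilon$, $\zeta\le1$ and $k\le k_0$. Then $\dim E_{k,\zeta}(\nu)\le C_kL^{2k+1}/\zeta^2$. Moreover,*
$$
\dim E_{1,\zeta}(\nu)\le CL^2/\zeta^2 .
$$

### 4.5 Fine guesses by random reweighting

Exhaustive search in dimension $L^2$ is still quasi-polynomial, so we must reach dimension $O(L)$. Any measure in $\mathcal N_{\epsilon^4}$ has only $O(L)$ directions of small variance. Our aim is thus to reweight $\nu$ until the unknown normal becomes such a direction.

Fix absolute constants $\zeta$ and $B$, chosen in the proof. Let $E=E_{1,\zeta}(\nu)$, $m=\lceil BL^2\rceil$ and $J=\lfloor L\rfloor$. A *run* starts from $\nu_0=\nu$ and does the following for $j=0,\dots,J-1$.

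1. Compute the covariance $\Sigma_j$ of $\nu_j$. Output a $\frac1{60}$-net of the unit sphere in the span of the eigenvectors with eigenvalue below $1/2$.
2. Let $\Pi_j$ project onto the sum of $E$ and the span of the eigenvectors with eigenvalue above $2$.
3. Draw $g_j\sim N(0,\Pi_j)$, put $f_j(x)=\sin(\langle g_j,x\rangle/\sqrt m)$, and set
$$
\nu_{j+1}=\big(1-\tfrac14(f_j-\mathbb E_{\nu_j}f_j)\big)\,\nu_j .
$$

The routine $\mathrm{Fine}(\nu)$ returns all outputs of $\lceil\epsilon^{-2}\rceil$ independent runs. The update is a bounded, discrete relative of stochastic localisation (Eldan, 2013).

**Proposition 2** *There is an absolute constant $s_0\in(0,1)$ such that the following holds for every $\nu\in\mathcal N_\epsilon$. The routine $\mathrm{Fine}(\nu)$ returns at most $\epsilon^{-C}$ unit vectors in time $(nd/\epsilon)^C$. For any unit vector $b$ with*
$$
\nu(\langle b,x\rangle<0)\le\epsilon^3\qquad\text{and}\qquad\mathbb E_\nu\langle b,x\rangle\le s_0,
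$$
*one of them is within $1/30$ of $b$, with probability at least $1-\epsilon^3$.*

Informally, a favourable step moves the mean towards the hyperplane $b^\perp$ by about $1/\sqrt m$, unless $b$ already has small variance. We can afford $O(L)$ such steps. This is why the improvement from $L^3$ to $L^2$ in Lemma 5 is needed.

### 4.6 Coarse guesses

Proposition 2 applies once the reference is fairly accurate. Let $\delta_0$ be the largest power of two with $18T\delta_0\le s_0$. The next routine lets us reach accuracy $\delta_0$, using moments of order only $O(\log(1/\alpha))$ in the ambient space.

**Proposition 3** *There is a routine $\mathrm{Coarse}(\nu)$, for $\nu\in\mathcal N_\epsilon$, that uses $\lceil\epsilon^{-4}\rceil$ fresh draws from $Q$ and time $(nd^{\log(1/\alpha)}/\epsilon)^C$, and returns at most $c_\alpha$ unit vectors. Suppose $t$ is correct and $t-\mathbb E_\nu\langle v,x\rangle\le s\le T$. Then, with probability at least $1-\epsilon^3$, one of them is within $s/(8T)+\delta_0/4$ of $v$.*

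## 5 Optimising the PTop

Draw $n$ negatives as in Lemma 1, and perform the following search for each threshold $t$. Every direction returned by Push is tested at once, and the search for $t$ ends as soon as a direction is accepted.

1. **Convex step.** Find $\nu\in\mathcal N_\epsilon$ whose mean $\mu$ has least norm. If $\mu\ne0$, test $-\mu/\|\mu\|$ and stop. If $\mu=0$ and $t<0$, stop.
2. **Coarse rounds.** Set $\mathcal L=\mathrm{Coarse}(\nu)$. For $\delta=\frac14,\frac18,\dots,2\delta_0$, run $\mathrm{Push}(w,\epsilon)$ for each $w\in\mathcal L$. Replace $\mathcal L$ by the union of the outputs of Coarse on the dual solutions.
3. **Fine rounds.** For $\delta=\delta_0,\delta_0/2,\dots$, up to and including the first value with $T\delta^2\le\epsilon$:
   - (a) Run $\mathrm{Push}(w,\epsilon^4)$ for each $w\in\mathcal L$, and keep the returned directions with $\tau\le t_\delta$.
   - (b) Let $S$ be a maximal subset of these directions with pairwise distances at least $\delta$.
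   - (c) For each $w\in S$, run $\mathrm{Push}(w,\epsilon)$ to obtain $u$ and $\nu$. The new list $\mathcal L$ contains each such $u$, and the normalisations of $u-rb$ for $b\in\mathrm{Fine}(\nu)$ and $r\in\{\delta/30,2\delta/30,\dots,6\delta\}$.

Return $H(u,t+\epsilon)$ for the smallest $t$ with an accepted direction $u$. If there is none, or the time bound of Proposition 1 is exceeded, return any halfspace of Gaussian mass at most $\alpha\epsilon$.

The convex step suffices unless the origin is the mean of some reweighting of the negatives. That case is the analogue of the trivial regime for TopPush, and it is where the remaining rounds are needed.

## 6 Conclusion and future work

With Gaussian instances, and classes and head of at least constant mass, trivial surrogate solutions do not imply that top ranking is hard. A sequence of TopPush-like programs, with suitably guessed reference points, finds a near-optimal linear scorer in time polynomial in the dimension, the accuracy and the list length.

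Several questions remain. We do not know whether the bound stays polynomial when the negative class has probability only $\mathrm{poly}(\epsilon)$, nor whether it extends to log-concave marginals. It would also be of interest to determine how close the comparator's false positive rate can be to the learner's.

## A Proofs of results in the main body

We prove the results of §4 first, and then deduce those of §3.

**Proof of Lemma 1.** Let $K=4k_0+2$, and let $\Lambda\le(d+1)^K$ be the dimension of the space of polynomials of degree at most $K$. Consider the sets in (R1), together with all sets $\{|F|>r\}$ for such polynomials. This class has VC dimension $O(\Lambda+d\epsilon^{-4})$. By the VC inequality (Devroye and Lugosi, 2001), with probability at least $1-\epsilon/4$, the measures $Q_n$ and $Q$ differ on it by at most
$$
\xi=C\sqrt{(\Lambda+d\epsilon^{-4})/n}.
$$

Since $Q\le\gamma/\alpha$, with probability at least $1-\epsilon/4$ all coordinates of all sample points are at most $R=\sqrt{2\log(8nd/(\alpha\epsilon))}$ in absolute value. Expand $F$ in the orthonormal Hermite basis, and use $|\mathrm{He}_j(y)|\le(|y|+\sqrt j)^j$. For $n\ge d/\epsilon$, this gives
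$$
\max_i|F(x_i)|\le\sqrt\Lambda\,(R+\sqrt K)^K\|F\|_2\le c_\alpha\sqrt\Lambda\,n^{1/4}\|F\|_2 .
$$
For the stated $n$, we therefore have $\xi\le\epsilon^8$ and $\epsilon^{-4}\xi\max_i|F(x_i)|\le\|F\|_2$. The former is (R1).

For (R2), let $p=5L$ and $\nu\in\mathcal N_{\epsilon^4}$. As $\epsilon\le\alpha$, Markov's inequality gives
$$
\nu(|F|>r)\le\min\{1,(e\|F\|_p/r)^p\}+\epsilon^{-4}\xi .
$$
Integrating over $0\le r\le\max_i|F(x_i)|$ yields $\mathbb E_\nu|F|\le\frac{ep}{p-1}\|F\|_p+\|F\|_2\le5\|F\|_p$.

Finally, (R1) gives $Q_n(H^*)\le2\epsilon^8$. For $\nu\in\mathcal N_{\epsilon^4}$, Cauchy–Schwarz and (R2) then give
$$
\mathbb E_\nu(\langle v,x\rangle-t^*)_+\le(2\epsilon^4)^{1/2}\,C(T+\sqrt L)\le\epsilon .
$$
Hence $h_\theta(v)\le t^*+\epsilon\le t$. ∎

**Proof of Lemma 2.** Suppose $Q_n(H(u,r))\ge\theta$. Then every $\nu$ attaining $h_\theta(u)$ is supported on $H(u,r)$. Otherwise, some sample point in $H(u,r)$ would have less than its maximum weight, and moving mass to it would increase the mean score. In particular $h_\theta(u)>r$. Equivalently,
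$$
h_\theta(u)\le r\quad\Longrightarrow\quad Q_n(H(u,r))<\theta. \tag{6}
$$
So if the program is unbounded, the returned direction is accepted.

(a) As $u$ is not accepted, $Q_n(H(u,t+\epsilon))>\theta$. Thus $\nu$ is supported on $H(u,t+\epsilon)$, and $\tau>(t+\epsilon)\|z\|$. The constraint $\langle z,w\rangle=1$ forces $\|z\|\ge1$.

(b) We have $\langle u,w\rangle=1/\|z\|>t/\tau\ge1-\delta^2/2$, so $\|u-w\|\le\delta$. Also $h_\theta(u)=\tau/\|z\|\le t_\delta$, and Equation 6 applies.

(c) The vector $v/\langle v,w\rangle$ is feasible. Its value is at most $t/\langle v,w\rangle\le t_\delta$ by Lemma 1. ∎

**Proof of Lemma 3.** Suppose not, and pick distinct $u_1,\dots,u_\ell\in S$ with $\ell=\lfloor\epsilon^{-3}/4\rfloor$. Let
$$
A_i=\{x:\langle u_i,x\rangle>t,\ \ \langle u_j,x\rangle\le t_\delta\text{ for all }j\le\ell\}.
$$
Then $Q_n(A_i)\ge\epsilon-\ell\epsilon^4\ge3\epsilon/4$. By (R1) and $Q\le\gamma/\alpha$, we get $\gamma(A_i)\ge\alpha\epsilon/2$.

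For $x\in A_i$ and $j\ne i$,
$$
\langle u_i-u_j,\ x+2tu_i\rangle>t-t_\delta+t\|u_i-u_j\|^2\ge0 .
$$
So, on $A_i+2tu_i$, the index $i$ uniquely maximises $\langle u_j,\cdot\rangle$. These translates are therefore disjoint.

For any measurable $A$ and vector $y$, Cauchy–Schwarz gives
$$
\gamma(A)=\int_{A+y}e^{\langle y,x\rangle-\|y\|^2/2}\,d\gamma\le\gamma(A+y)^{1/2}e^{\|y\|^2/2}.
$$
Summing over the translates, $1\ge\ell(\alpha\epsilon/2)^2e^{-4T^2}$. This fails for $\epsilon\le\epsilon_0(\alpha)$. ∎

**Proof of Lemma 4.** Write $p_k=\sum_{j=0}^{2k}c_j\mathrm{He}_j$. Orthogonality and the three-term recurrence give $c_0=1$ and $c_1=\sqrt k$. For $1\le j\le 2k$,
$$
|\mathbb E_\nu\mathrm{He}_j(G)|=|\langle W_j(\nu),e^{\otimes j}\rangle|\le\zeta ,
$$
which proves the first claim.

Differentiating the generating function in direction $a$ gives, for $j\ge1$,
$$
\langle a,x\rangle\,\mathrm{He}_j(G)=\langle\mathrm{He}_{j+1}(x),a\otimes e^{\otimes j}\rangle+j\rho\,\mathrm{He}_{j-1}(G).
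$$
Thus $\mathbb E_\nu[\langle a,x\rangle\mathrm{He}_j(G)]$ is within $\zeta$ of $\rho$ for $j=1$, and at most $(j+1)\zeta$ in absolute value for $2\le j\le2k$. Summing with the coefficients $c_j$, we find that $\mathbb E_\nu[(t-\langle a,x\rangle)p_k(G)]$ is within $C_k(1+|t|)\zeta$ of $\mathbb E_\nu[t-\langle a,x\rangle]-\rho\sqrt k$. ∎

**Proof of Lemma 5.** Write $W_j=W_j(\nu)$. By (R2) and Equation 2,
$$
\|W_j\|^2=\mathbb E_\nu\langle W_j,\mathrm{He}_j\rangle\le5(5L)^{j/2}\sqrt{j!}\,\|W_j\| .
$$
So $W_j$ has at most $C_jL^j/\zeta^2$ singular values above $\zeta$. This proves the first claim. For the second, it remains to improve the count for $j=3$.

Suppose $W_3$ has $r\ge1$ singular values above $\zeta$, with left and right singular vectors $a_i$ and $B_i$. Let $A$ be the symmetrisation of $\sum_{i\le r}a_i\otimes B_i$. By orthonormality,
$$
\langle W_3,A\rangle>\zeta r,\qquad\|A\|\le\sqrt r,\qquad|A(x,y,z)|\le\|x\|\|y\|\|z\| .
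$$

Put $F=\langle A,\mathrm{He}_3\rangle$. We need a special case of the moment bounds of Latała (2006), which we derive directly. We have $\mathbb E_\gamma F=0$, $\mathbb E_\gamma\|\nabla F\|^2=18\|A\|^2$ and $\nabla^2F=6A(x,\cdot,\cdot)$. The map $x\mapsto\|A(x,\cdot,\cdot)\|_{\rm op}$ is 1-Lipschitz, with mean at most $\sqrt r$. Applying Equation 3 successively to this map, to $\|\nabla F\|$ and to $F$,
$$
\big\|\,\|\nabla^2F\|_{\rm op}\big\|_p\le C(\sqrt r+\sqrt p),\qquad
\big\|\,\|\nabla F\|\,\big\|_p\le C(\sqrt{pr}+p),\qquad
\|F\|_p\le C(p\sqrt r+p^{3/2}).
$$
Now (R2) gives $\zeta r\le C(L\sqrt r+L^{3/2})$, and so $r\le CL^2/\zeta^2$. ∎

**Proof of Proposition 2.** Let $\sigma=1/180$. We choose $\zeta$, then $B$, then $s_0$.

*Size of the output.* Each update preserves total mass and multiplies the weights by factors in $[1/2,3/2]$. Hence $\nu_j\le\nu/\epsilon$ for all $j\le J$, and (R2) applies to $\nu_j$. In particular, its mean has norm at most $C\sqrt L$.

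Let $\Pi$, of rank $r$, project onto the eigenvectors of $\Sigma_j$ with eigenvalue below $1/2$, or onto those with eigenvalue above $2$. By (R2) and Equation 4,
$$
r/2\le|\operatorname{tr}(\Pi\Sigma_j)-r|\le C(\sqrt{rL}+L).
$$
So $r\le CL$. Each net thus has size $\epsilon^{-C}$, and can be built from a grid within the stated time.

*The subspace $E$ nearly contains $b$.* If $b\notin E$, apply Lemma 4 with $k=1$, $a=-b$ and $t=0$. By Cauchy–Schwarz, (R2) and Equation 2,
$$
\mathbb E_\nu[\langle b,x\rangle p_1(G)]\ge-C\epsilon^{3/2}L^{3/2}.
$$
Thus $\operatorname{dist}(b,E)\le s_0+C\zeta+o(1)$. Fix $\zeta$ with $C\zeta\le\sigma/8$, and require $s_0\le\sigma/8$. Then $\operatorname{dist}(b,E)\le\sigma/2$. By Lemma 5, we may take $B$ large enough that $r_j\doteq\operatorname{rank}\Pi_j\le m$ for all $j$.

*Successful steps.* Put $V_j=b^\top\Sigma_jb$, and call step $j$ *successful* if $V_j\le\sigma^2$. In that case, $b$ is within $\sqrt2\sigma$ of the span of the eigenvectors with eigenvalue below $1/2$. It is then within $2\sqrt2\sigma+1/60\le1/30$ of a point of the net.

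Let $a_j=\Pi_jb$. The vector $b-a_j$ has norm at most $\sigma/2$, and is orthogonal to all eigenvectors with eigenvalue above $2$. So $(b-a_j)^\top\Sigma_j(b-a_j)\le\sigma^2/2$. At an unsuccessful step, this gives
$$
b^\top\Sigma_ja_j\ge V_j-\sqrt{V_j}\,\sigma/\sqrt2\ge V_j/4. \tag{7}
$$

*A biased run makes progress.* For the analysis only, consider a run in which $g_j\sim N(a_j,\Pi_j)$. Conditionally on the past, the mean of $f_j(x)$ is
$$
\bar f_j(x)=\sin\big(\langle a_j,x\rangle/\sqrt m\big)\,e^{-\|\Pi_jx\|^2/(2m)} .
$$
Write $\sqrt m\,\bar f_j(x)=\omega_j\langle a_j,x\rangle+R_j(x)$, where $\omega_j=e^{-r_j/(2m)}\ge e^{-1/2}$. Then
$$
|R_j(x)|\le\frac{|\langle a_j,x\rangle|^3}{6m}+\frac{|\langle a_j,x\rangle|\cdot\big|\|\Pi_jx\|^2-r_j\big|}{2m}.
$$
The squares of these two terms are polynomials of degree six. By (R2), Hölder's inequality and Equations 2 and 4,
$$
\mathbb E_{\nu_j}R_j^2\le C\,\frac{L^3+L(mL+L^2)}{m^2}\le\frac CB .
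$$
Enlarge $B$ so that this is at most $(\sigma/16)^2$. At an unsuccessful step, Equation 7 now yields
$$
\sqrt m\,\operatorname{Cov}_{\nu_j}\big(\langle b,x\rangle,\bar f_j\big)\ge e^{-1/2}V_j/4-\sqrt{V_j}\,\sigma/16\ge\sigma^2/12 .
$$

Let $\Phi_j=\mathbb E_{\nu_j}\langle b,x\rangle$. The update gives exactly
$$
\Phi_{j+1}-\Phi_j=-\tfrac14\operatorname{Cov}_{\nu_j}(\langle b,x\rangle,f_j).
$$
So each unsuccessful step decreases $\Phi_j$ by at least $\sigma^2/(48\sqrt m)$ in conditional expectation.

On the other hand, $\Phi_0\le s_0$. Also $\nu_j(\langle b,x\rangle<0)\le\epsilon^2$, so $\Phi_j\ge-C\epsilon\sqrt L\ge-s_0$ always. Summing the expected decrements up to the first success,
$$
\mathbb P_{\rm biased}(\text{no successful step})\cdot J\cdot\frac{\sigma^2}{48\sqrt m}\le2s_0 .
$$
As $\sqrt m/J\le4\sqrt B$, the choice $s_0=\sigma^2/(768\sqrt B)$ makes this probability at most $1/2$.

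*Removing the bias.* The likelihood ratio of a biased run to an actual run is
$$
Z=\prod_{j<J}\exp\big(\langle a_j,g_j\rangle-\|a_j\|^2/2\big).
$$
Since $\|a_j\|\le1$, successive conditioning gives $\mathbb EZ^2\le e^J\le1/\epsilon$. By Cauchy–Schwarz, an actual run has a successful step with probability at least $\epsilon/4$. All runs thus fail with probability at most $e^{-1/(4\epsilon)}\le\epsilon^3$. ∎

**Proof of Proposition 3.** We reduce the dimension in two stages.

*First stage.* Let $E=E_{k_0,\zeta_0}(\nu)$, where $\zeta_0$ depends only on $\alpha$. By Lemma 5, $\dim E\le c_\alpha L^{2k_0+1}$.

If $v\notin E$, apply Lemma 4 with $a=v$. Outside $H^*$ we have $t-\langle v,x\rangle\ge0$, and $\nu(H^*)\le2\epsilon^7$. So Cauchy–Schwarz, (R2) and Equation 2 give
$$
\mathbb E_\nu[(t-\langle v,x\rangle)p_{k_0}(G)]\ge-c_\alpha\epsilon^{7/2}L^{k_0+1/2}=-o(1).
$$
For $\zeta_0$ small enough, it follows that
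$$
\operatorname{dist}(v,E)\le s/(16T)+\delta_0/32. \tag{8}
$$

*Second stage.* We now work inside $E$, with the marginal $Q_E$ of $Q$. Let $k_1=\lceil(192T/\delta_0)^2\rceil$, and choose $\zeta_1$ with $2C_{k_1}(1+T)\zeta_1\le1/2$.

Estimate $W_j(Q_E)$, for $j\le2k_1+1$, by averaging over the fresh draws. Each estimate has mean squared error at most $\epsilon^4j!(\dim E)^j/\alpha$. So, with probability at least $1-\epsilon^3$, all the errors have norm at most $\zeta_1$. Let $E'\subseteq E$ be spanned by the left singular vectors of the estimates with singular value above $\zeta_1$. On this event, $E'$ is a $(k_1,2\zeta_1)$-subspace for $Q_E$.

Since $Q\le\gamma/\alpha$, we have $\|W_j(Q_E)\|\le\sqrt{j!}/\alpha$. On the same event, $\dim E'$ is therefore bounded in terms of $\alpha$ alone. The routine returns a $(\delta_0/8)$-net of the unit sphere of $E'$, or nothing if this bound is exceeded. The tensors in this stage have at most $c_\alpha L^{c_\alpha}\le1/\epsilon$ entries, so the time bound holds.

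*Accuracy.* Let $a=\Pi_Ev$ and $\rho=\operatorname{dist}(a,E')$. If $\rho>0$, apply Lemma 4 to $Q_E$. Its first claim gives $\mathbb E_Qp_{k_1}(G)\le2$. We bound the two expectations in its second claim.

For $\lambda>0$, Jensen's inequality gives $\exp(-\lambda\mathbb E_Q\langle a,x\rangle)\le e^{\lambda^2/2}/\alpha$. Optimising over $\lambda$ shows that $\mathbb E_Q[t-\langle a,x\rangle]\le2T$.

Next put $Y=\langle v-a,x\rangle$. Under $\gamma$, this is a centred Gaussian of variance at most one, independent of $G$. Hence
$$
\mathbb E_Q[|Y|p_{k_1}(G)]\le T\,\mathbb E_Qp_{k_1}(G)+\alpha^{-1}\mathbb E_\gamma\big[|Y|\mathbf 1_{|Y|>T}\big]\le2T+1\le3T .
$$
As $Q(H^*)\le\epsilon^8$, Cauchy–Schwarz gives $\mathbb E_Q[(t-\langle v,x\rangle)p_{k_1}(G)]\ge-o(1)$. Combining the two bounds,
$$
\mathbb E_Q[(t-\langle a,x\rangle)p_{k_1}(G)]\ge-3T-o(1).
$$

Lemma 4 now yields $\rho\sqrt{k_1}\le6T$, that is, $\rho\le\delta_0/32$. With Equation 8, we get $\operatorname{dist}(v,E')\le s/(16T)+\delta_0/16$. Normalising the projection at most doubles this distance, and passing to the net adds $\delta_0/8$. ∎

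**Proof of Proposition 1.** Assume the sample is regular.

*False positives and time.* By (R1), any returned halfspace has $Q(\hat H)\le\epsilon+\epsilon^8\le2\epsilon$.

There are $O(T/\epsilon)$ thresholds. For each, the coarse rounds involve at most $c_\alpha$ candidates, and there are $O(L)$ fine rounds. The directions kept in Step 3(a) were not accepted, and by Lemma 2(b) they satisfy $Q_n(H(u,t_\delta))\le\epsilon^4$. Lemma 3 thus gives $|S|\le\epsilon^{-3}$, and Proposition 2 gives $|\mathcal L|\le\epsilon^{-C}$ in every round. The time bound follows. None of this needs a comparator to exist.

It remains to show that the search for a correct $t$ accepts some direction. The returned threshold is then at most $t^*+3\epsilon$, so that
$$
\gamma(\hat H)\ge\gamma(H^*)-3\epsilon/\sqrt{2\pi}\ge\gamma(H^*)-2\epsilon .
$$

*Convex step.* If $\mu\ne0$, optimality of the least-norm point and Lemma 1 give
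$$
h_\epsilon(-\mu/\|\mu\|)=-\|\mu\|\le\langle v,\mu\rangle\le h_\epsilon(v)\le t .
$$
This direction is then accepted, by Equation 6. If $\mu=0$, then $0\le h_\epsilon(v)\le t$. Since $t\neq 0$, we have $t>0$ and the search continues.

We claim that, until a direction is accepted, the list entering round $\delta$ contains a vector within $\delta$ of $v$. The argument uses one call to Coarse or Fine per round, plus the initial call. Each fails with conditional probability at most $\epsilon^3$, so all succeed with probability at least $1-\epsilon/2$.

*Coarse rounds.* Initially $t-\mathbb E_\nu\langle v,x\rangle=t\le T$. Proposition 3 then gives accuracy $1/8+\delta_0/4\le1/4$.

Now suppose $\|w-v\|\le\delta$, and let $\nu$ be the dual solution for $w$. By Lemma 2(a),
$$
t-\mathbb E_\nu\langle v,x\rangle=t-\tau\langle v,w\rangle\le T\delta^2/2 .
$$
Proposition 3 gives accuracy $\delta^2/16+\delta_0/4\le\delta/2$, as required.

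*Fine rounds.* Suppose some member of $\mathcal L$ is within $\delta$ of $v$. By Lemma 2(c) and (b), its direction is kept in Step 3(a), and lies within $2\delta$ of $v$. By maximality, some $w\in S$ lies within $3\delta$ of $v$.

Let $(\tau,u,\nu)$ be the output of $\mathrm{Push}(w,\epsilon)$. Lemma 2 gives $0<\tau\le t_{3\delta}\le2T$ and $R\doteq\|u-v\|\le6\delta$. If $R\le\delta/2$, then $u$ itself proves the claim.

Otherwise, let $b=(u-v)/R$. At any point in the support of $\nu$ and outside $H^*$, we have $\langle u,x\rangle>t\ge\langle v,x\rangle$. Therefore
$$
\nu(\langle b,x\rangle<0)\le\nu(H^*)\le2\epsilon^7\le\epsilon^3 .
$$
Further,
$$
\mathbb E_\nu\langle b,x\rangle=\frac{\tau\langle u-v,w\rangle}{R}\le\frac{2T\cdot9\delta^2/2}{\delta/2}=18T\delta\le s_0 .
$$
By Proposition 2, $\mathrm{Fine}(\nu)$ contains some $\hat b$ with $\|\hat b-b\|\le1/30$. Choose $r$ on the grid with $|r-R|\le\delta/30$. Then $\|u-r\hat b-v\|\le7\delta/30$. Normalising at most doubles this error, which leaves it below $\delta/2$. This proves the claim.

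*Termination.* In the last round, $T\delta^2\le\epsilon$. If the direction from the good candidate were not accepted, Lemma 2(a) and (c) would give
$$
t+\epsilon<\tau\le t(1+\delta^2)\le t+\epsilon ,
$$
a contradiction. Together with Lemma 1, the total failure probability is at most $\epsilon$. ∎

**Proof of Theorem 1.** Apply Proposition 1 with $\alpha^2$ in place of $\alpha$, and with accuracy $\epsilon'=\alpha\epsilon/4$. For small $\epsilon$, we have $\epsilon^9\le(\epsilon')^8$. Any comparator $H$ in the theorem has $\gamma(H)\ge\alpha^2$, since $\gamma\ge\alpha P$ in both cases. Hence $Q(\hat H)\le2\epsilon'\le\epsilon$ and $\gamma(\hat H)\ge\gamma(H)-2\epsilon'$.

This settles case (b). In case (a),
$$
\pi P(\hat H)=\gamma(\hat H)-(1-\pi)Q(\hat H)\ge\gamma(H)-4\epsilon'\ge\pi P(H)-\alpha\epsilon ,
$$
and we divide by $\pi\ge\alpha$. ∎

**Proof of Corollary 1.** Apply Theorem 1 with accuracy $\epsilon_1=\epsilon/(N+1)$, and let $\hat w$ be the normal of $\hat H$. A positive in $\hat H$ outscores all test negatives unless one of them lies in $\hat H$. So
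$$
\mathrm{PTop}_N(\hat w)\ge P(\hat H)-N\epsilon_1 .
$$

Now pick $w$ with $\mathrm{PTop}_{N'}(w)\ge2\alpha$. As $Q$ has a density, there is a halfspace $H$ with normal $w/\|w\|$ and $Q(H)=\epsilon_1^9$. All $N'$ negatives miss $H$ with probability at most $e^{-1/\epsilon_1}\le\epsilon$. Therefore
$$
P(H)\ge\mathrm{PTop}_{N'}(w)-\epsilon\ge\alpha .
$$
Theorem 1 gives $P(\hat H)\ge P(H)-\epsilon_1$, and the result follows by combining the three inequalities. ∎
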